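# ON THE SOLVABILITY OF THE FENCHEL DUAL OF A STATE-CONSTRAINED HEAT CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

The Fenchel dual over $L_2$ of a quadratic distributed control problem for the heat equation is studied in any space dimension. The state has a positive upper bound of class $C^4$, the desired trajectory is continuous, and the control is unconstrained. The dual is solvable exactly when the multiplier of the bound has no singular part in the open cylinder. The interior of the active set then consists of whole spatial components of a set computed from the data. For analytic data, only finitely many optimal trajectories have a nonzero multiplier of this kind, over all initial and desired terminal states. For a residual set of smooth data there is no such trajectory, and the support of the singular part is the entire boundary, within the cylinder, of the support of the multiplier.

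## 0. INTRODUCTION

Outrata and Jarušek [14, Sec. 4] proposed to solve a state-constrained parabolic control problem through a Fenchel dual $(\mathscr D')$ posed over $L_2$. This dual is unconstrained and differentiable, and there is no duality gap. They proved that the adjoint states of its maximizing sequences converge weakly. Their example of a dual without a solution concerns an ordinary differential equation and a bound with a corner. We ask: *for which data does the parabolic dual have a solution?*

One might expect smooth data to suffice. Regular, strictly convex problems for ordinary differential equations with first order state constraints have multipliers with bounded densities (Hager [9]). For parabolic problems with mixed constraints, $L_2$ multipliers have been obtained by solving a dual problem (Tröltzsch [15]).

For pure state constraints the multiplier is a measure (Casas [4]). Casas, Mateos and Vexler [5] improved its regularity in the elliptic case, and Christof and Vexler [6] in the parabolic case. Closest to our subject is the work of Bergounioux and Kunisch [2]. For elliptic problems with a smooth active set, they split the multiplier into a function inside this set and a measure on its boundary. These results limit how singular a multiplier can be. We know of no earlier result showing, without hypotheses on the active set, that it must be singular.

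We treat the heat equation with a positive bound of class $C^4$, in any dimension. The data enter through one explicit function $g$, defined in (1.4).

- The dual is solvable if and only if the multiplier $\mu$ has no singular part. Then $\mu=g^-\mathbf 1_E$, where each time slice of $E$ is a union of components of the corresponding slice of $\operatorname{int}\{g\le0\}$ (Props. 2.1, 2.2).
- If $g$ and the boundary of the domain are analytic, a solvable dual with $\mu\ne0$ occurs for only finitely many optimal trajectories, whatever the initial and desired terminal states (Prop. 3.1). Such trajectories can exist.
- For $g$ in a residual subset of $C^\infty$, the dual is solvable only if $\mu=0$. Moreover, the support of the singular part is the whole boundary of $\operatorname{supp}\mu$ in the open cylinder (Prop. 4.1).

The reason is that the optimality system is of second order in time but of fourth order in space (cf. [8]). A nonnegative function of one variable that vanishes with three derivatives at a point cannot have a negative fourth derivative next to it. The same observation underlies the junction conditions of Jacobson, Lele and Speyer [11]. The difficulty is to use it on an active set about which nothing is known.

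The following notation is used. Points of $\mathbb R^{n+1}$ are written $X=(t,z)$, and $Q_r(X)=(t-r^2,t+r^2)\times B_r(z)$, $Q_r=Q_r(0)$. For $M\subset\mathbb R^{n+1}$, $\mathbf 1_M$ is its characteristic function and $M_t=\{z\mid(t,z)\in M\}$. A *horizontal component* of an open set $M$ is a set $\{t\}\times D$, where $D$ is a connected component of $M_t$. Further, $f^\pm=\max\{\pm f,0\}$, and $(\cdot,\cdot)$, $\|\cdot\|$ refer to $L_2$. Finally,
$$\Lambda=\partial_t-\Delta,\qquad \Lambda^*=-\partial_t-\Delta,\qquad L_0=\Lambda^*\Lambda=\Delta^2-\partial_t^2,\qquad L=L_0+\varepsilon .$$

## 1. THE PROBLEM POSED

Let $Q=(0,1)\times\Omega$ and $Y=H^1(0,1;L_2(\Omega))\cap L_2(0,1;H^2(\Omega)\cap H^1_0(\Omega))$. With the control $u=\Lambda y$ eliminated, our problem is

$$(\mathscr P)\qquad\begin{aligned}&J(y)=\tfrac12\|\Lambda y\|^2+\tfrac\varepsilon2\|y-y_d\|^2+\tfrac\eta2\|y(1)-\tilde x\|^2\to\inf\\ &\text{subj. to}\quad y\in Y,\quad y(0)=y_0,\quad y\le a\ \text{ a.e. in }Q.\end{aligned}$$

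We assume throughout that

(i) $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain with $C^\infty$ boundary, and $\varepsilon,\eta>0$;

(ii) $a\in C^4(\bar Q)$, $a>0$ on $\bar Q$, and $y_d\in C(\bar Q)$;

(iii) $\tilde x\in L_2(\Omega)$, $y_0\in H^1_0(\Omega)$ and $y_0\le a(0,\cdot)$.

For $y_d=0$ this is problem (4.5) of [14] for the Laplacian, with a smoother bound. Let $e^{t\Delta}$ be the Dirichlet heat semigroup. The function $a\,e^{t\Delta}(y_0/a(0,\cdot))$ is feasible, so $(\mathscr P)$ has a unique solution $\hat y$. It satisfies
$$J'(\hat y)(y-\hat y)\ge0\quad\text{for all feasible }y.\tag{1.1}$$

For $p=(p_1,p_2)\in L_2(Q)\times L_2(\Omega)$, let $v$ solve $\Lambda^*v=p_1$, $v(1)=p_2$, with zero lateral values. The dual problem is

$$(\mathscr D')\qquad\begin{aligned}\Psi(p)={}&-\tfrac12\|v\|^2-(y_0,v(0))+\min_{y\le a}\big[\tfrac\varepsilon2\|y-y_d\|^2+(p_1,y)\big]\\&+\min_{x\le a(1,\cdot)}\big[\tfrac\eta2\|x-\tilde x\|^2+(p_2,x)\big]\to\sup,\end{aligned}$$

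with the minima taken in $L_2$. By coercivity the optimal value is lower semicontinuous in the perturbations, so $\sup\Psi=J(\hat y)$ (cf. [14, Prop. 1.1]). For feasible $y$, Green's formula gives
$$J(y)-\Psi(p)=\tfrac12\|\Lambda y-v\|^2+\varrho_1+\varrho_2,\tag{1.2}$$
where $\varrho_1,\varrho_2\ge0$ are the amounts by which $y$ and $y(1)$ miss the two minima. Hence a feasible $y$ solves $(\mathscr P)$ and $p$ solves $(\mathscr D')$ if and only if
$$\begin{gathered}v=\Lambda y,\qquad \nu_1:=-p_1-\varepsilon(y-y_d)\ge0,\qquad\nu_2:=-p_2-\eta(y(1)-\tilde x)\ge0,\\ \nu_1(a-y)=0,\qquad\nu_2\,(a(1,\cdot)-y(1))=0.\end{gathered}\tag{1.3}$$

Put $w=a-\hat y$ and
$$g=La-\varepsilon y_d,\qquad \mu=\varepsilon y_d-L\hat y,\qquad\text{so that}\qquad Lw=g+\mu\ \text{ in }Q.\tag{1.4}$$
For $\varphi\in C_c^\infty(Q)$ we have $\langle\mu,\varphi\rangle=-J'(\hat y)\varphi$. By (1.1), $\mu$ is a nonnegative Radon measure in $Q$. It vanishes on every open set where $w$ has a positive essential infimum. We call $\mu$ the *multiplier* and write $\mu_s$ for its singular part with respect to Lebesgue measure.

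More generally, let $N\subset\mathbb R^{n+1}$ be open and $g\in C(N)$. We call $(w,\mu)$ a *regular pair for $g$ in $N$* if
$$w,\mu\in L_{1,\rm loc}(N),\qquad w\ge0,\quad\mu\ge0,\quad w\mu=0,\quad Lw=g+\mu .$$

**Lemma 1.1.** The pair (1.4) is regular in $N=Q\setminus\operatorname{supp}\mu_s$.

**Proof.** Only $w\mu=0$ needs proof. Let $\chi\in C_c^\infty(N)$, $0\le\chi\le1$. Since $\hat y+\chi w$ is feasible, $J'(\hat y)(\chi w)\ge0$. The mollifications $\varphi_j\geq 0$ of $\chi w$ converge to it in $Y$ and almost everywhere. By Fatou's lemma,
$$\int\chi w\mu\le\lim\langle\mu,\varphi_j\rangle=-J'(\hat y)(\chi w)\le0.\qquad\square$$

## 2. MULTIPLIERS WITHOUT A SINGULAR PART

Let $H$ be the heat kernel multiplied by a nonnegative cutoff that equals $1$ near the origin and is supported in $Q_{1/4}$. Put $K=H*H(-\,\cdot)$. Then $0\le K\in L_1$ and $L_0K=\delta-S$, with $S$ smooth and $K,S$ supported in $Q_{1/2}$. Thus
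$$W=K*L_0W+S*W .$$
This formula and the scaling $(t,z)\mapsto(r^2t,rz)$ give three facts.

(A) If $W_j$ and $L_0W_j$ are bounded in $L_{1,\rm loc}$, then a subsequence of $W_j$ converges in $L_{1,\rm loc}$.

(B) If $W\ge0$ and $L_0W$ is locally bounded above, then $W$ is locally bounded. If $L_0W$ is locally bounded, then $W$ is continuous.

(C) If $W\ge0$ and $L_0W\le0$ in $Q_{2r}(X)$, then $\sup_{Q_r(X)}W\le Cr^{-n-2}\int_{Q_{2r}(X)}W$.

The only characteristic hyperplanes of $L$ and $L_0$ are $t=\text{const}$. Holmgren's theorem [10, Thm. 8.6.8], applied along chains of balls, therefore gives:

(D) Let $I$ be an open interval, $B$ a domain and $B'\subset B$ a ball. A distribution that satisfies $LW=0$ or $L_0W=0$ in $I\times B$ and vanishes in $I\times B'$ vanishes in $I\times B$.

**Lemma 2.1.** Let $w$ and $Lw$ be integrable near $X_0$, and let $m\ge0$. Suppose that, as $r\to0$, the mean of $|Lw|$ over $Q_r(X_0)$ is $O(r^m)$, and that $w$ vanishes on at least a fixed positive proportion of $Q_r(X_0)$. Put
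$$w_r(t,z)=r^{-m-4}\,w\big(X_0+(r^2t,rz)\big).$$
Then every sequence $r_j\to0$ has a subsequence along which $w_{r_j}$ converges in $L_{1,\rm loc}(\mathbb R^{n+1})$ to a tempered distribution.

**Proof.** Let $M(r)$ be the mean of $|w_r|$ over $Q_1$, for $0<r\le r_0$. By (A) it suffices to show that $M$ is bounded. Otherwise there are $r_j\to0$ with $M(r_j)\to\infty$ and $M(r)\le M(r_j)$ for $r_j\le r\le r_0$. Put $W_j=w_{r_j}/M(r_j)$. The mean of $|W_j|$ over $Q_R$ is $1$ for $R=1$, and at most $R^{m+4}$ for $1\le R\le r_0/r_j$. Moreover, $L_0W_j\to0$ in $L_{1,\rm loc}$.

By (A), a subsequence converges to a tempered $W\ne0$ with $L_0W=0$. The symbol $\tau^2+|\xi|^4$ vanishes only at the origin, so $W$ is a polynomial. But $W$ vanishes on a subset of $Q_1$ of positive measure, a contradiction. $\square$

**Proposition 2.1.** Let $(w,\mu)$ be a regular pair for $g$ in $N$. Then $w$ is continuous. Put
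$$E=\operatorname{int}\{w=0\},\qquad G=\operatorname{int}\{g\le0\}.$$
Then $\mu=g^-\mathbf 1_E$, and $E$ is a union of horizontal components of $G$.

**Proof.** *Step 1* (cf. [1] for the Laplacian). With respect to the cylinders $Q_r$, almost every $X_0\in\{w=0\}$ is a density point of this set and a Lebesgue point of $Lw$. Apply Lemma 2.1 at such a point with $m=0$. Every limit of $w_r$ vanishes almost everywhere, so $w_r\to0$ in $L_{1,\rm loc}$. Since $L_0w_r$ tends to the constant $Lw(X_0)$, this constant is zero. Hence
$$\mu=-g\,\mathbf 1_{\{w=0\}},\qquad Lw=g\,\mathbf 1_{\{w>0\}}.\tag{2.1}$$
By (B), $w$ is continuous. Since $\mu\ge0$, we have $E\subset G$.

*Step 2.* Let $X_0$ be as in Step 1, with $g(X_0)<0$. We show that $X_0\in E$; together with (2.1), this gives $\mu=g^-\mathbf 1_E$. Near $X_0$ we have $L_0w\le-c\,\mathbf 1_{\{w>0\}}$ for some $c>0$. Put $s(X,r)=r^{-4}\sup_{Q_r(X)}w$. Testing with a cutoff that equals $1$ on $Q_{2r}(X)$ and is supported in $Q_{4r}(X)$, we get
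$$|\{w>0\}\cap Q_{2r}(X)|\le Cr^{n+2}s(X,4r).$$
Combined with (C), this yields
$$s(X,r)\le C_0\,s(X,4r)^2\tag{2.2}$$
for $X$ near $X_0$ and small $r$.

By Step 1 and (C), $s(X_0,r)\to0$. So for a small $r_0$ we have $s(X,r_0)\le16\,s(X_0,2r_0)\le1/C_0$ for all $X\in Q_{r_0}(X_0)$. By (2.2), $s(X,4^{-j}r_0)\le1/C_0$ for all $j$. Hence $w=0$ on $Q_{r_0}(X_0)$.

*Step 3.* By (2.1), $L_0w\le0$ in $G$. We use a test function of the type employed in [13]. Let $(t_0,z_0)\in E$ and $\bar B_R(z_0)\subset G_{t_0}$. Put
$$\phi=1-|z-z_0|^2/R^2-(t-t_0)^2/\tau^2 .$$
For small $\tau,\rho>0$, the ellipsoid $\{\phi\ge0\}$ lies in $G$, and $w$ vanishes at those of its points where $|z-z_0|<\rho$. For $k\ge5$,
$$L_0(\phi^+)^k=(\phi^+)^{k-4}\big(k^4|\nabla_z\phi|^4+O(k^3)\big)$$
uniformly on the ellipsoid. For large $k$ this is positive wherever $\phi>0$ and $|z-z_0|\ge\rho$. Since
$$\int w\,L_0(\phi^+)^k=\int(\phi^+)^kL_0w\le0,$$
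we conclude that $w=0$ on $\{\phi>0\}$. Thus $B_R(z_0)\subset E_{t_0}$. It follows that $E_{t_0}$ is both open and relatively closed in $G_{t_0}$. $\square$

We record a consequence. Let $I\times B\subset N$, $\theta\in C_c^\infty(B)$ and $\beta(t)=\int w(t,z)\theta(z)\,dz$. Then
$$\beta''=\int\big[w\,(\Delta^2\theta+\varepsilon\theta)-\theta\,Lw\big]\,dz\quad\text{is locally bounded, so }\beta\in C^1(I).\tag{2.3}$$

**Proposition 2.2.** Problem $(\mathscr D')$ has a solution if and only if $\mu_s=0$. In this case $\mu$ has the form given in Prop. 2.1, with $N=Q$.

**Proof.** If $p$ solves $(\mathscr D')$, then (1.3) gives $\mu=\nu_1\in L_2(Q)$.

Conversely, let $\mu_s=0$. By Lemma 1.1 and Prop. 2.1, $\mu$ is bounded. The functional $\ell(\varphi)=J'(\hat y)\varphi+(\mu,\varphi)$ is continuous on $Y$ and vanishes on $C_c^\infty(Q)$. By (1.1),
$$\ell(y-\hat y)\ge(\mu,y-\hat y)\quad\text{for all feasible }y.\tag{2.4}$$
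We have to control $\ell$ on the lateral boundary and at $t=1$.

Let $e_j$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta e_j=\lambda_je_j$. Take $\varphi=\theta(t)e_j(z)$ with $\theta\in C_c^\infty(0,1)$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}\theta$, and put $c=\min a$. For every real $k$, the function $(1-\chi)\hat y+c\sin k\varphi$ is feasible. Also $\sin k\varphi-k\varphi\in H^2_0(Q)$, so $\ell(\sin k\varphi)=k\ell(\varphi)$. By (2.4), $k\ell(\varphi)$ is bounded below in $k$. Hence $\ell(\varphi)=0$.

Put $f=\varepsilon(\hat y-y_d)+\mu$, and let $y_j(t),f_j(t)$ be the Fourier coefficients of $\hat y,f$. We have shown that
$$y_j''=\lambda_j^2y_j+f_j\quad\text{on }(0,1).\tag{2.5}$$
The functions $\xi_j=y_j'-\lambda_jy_j$ satisfy $\xi_j'=-\lambda_j\xi_j+f_j$ and $\sum\|\xi_j\|^2<\infty$. Therefore $|\xi_j(1)|\le\|\xi_j\|+\|f_j\|$, and
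$$h=\sum\xi_j(1)e_j+\eta(\hat y(1)-\tilde x)\in L_2(\Omega).$$
Integrating by parts in each mode, we obtain
$$\ell(\varphi)=2(\nabla\hat y(1),\nabla\varphi(1))+(h,\varphi(1))\quad\text{for }\varphi\in Y,\ \varphi(0)=0.\tag{2.6}$$

Let $x\in H_0^1(\Omega)$, $x\le a(1,\cdot)$, and put $\tilde y=a\,e^{(1-t)\Delta}(x/a(1,\cdot))$. Insert $y=\hat y+t^k(\tilde y-\hat y)$ into (2.4) and let $k\to\infty$. This gives
$$2(\nabla\hat y(1),\nabla(x-\hat y(1)))+(h,x-\hat y(1))\ge0 .$$
So $\hat y(1)$ solves a classical obstacle problem with an $L_2$ right-hand side and a $C^2$ obstacle that is positive on $\partial\Omega$. Such a solution belongs to $H^2(\Omega)$ [3]. Hence $\nu=2\Delta\hat y(1)-h$ is a nonnegative $L_2$ function with $\nu\,w(1)=0$.

By (2.6), $\ell(\varphi)=-(\nu,\varphi(1))$. This says that $v=\Lambda\hat y$ for $p=(-f,\,-\eta(\hat y(1)-\tilde x)-\nu)$. Thus (1.3) holds. $\square$

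The proof also shows that $\mu=0$ exactly when $\hat y$ remains optimal with the bound imposed at $t=1$ only. We then call the running constraint *superfluous*.

**Corollary.** If $g$ does not change sign in $Q$, then $(\mathscr D')$ has a solution if and only if the running constraint is superfluous.

**Proof.** Let $\mu_s=0$. If $g\ge0$, then $g^-=0$. If $g\le0$, each nonempty slice of $E$ equals $\Omega$. This is impossible, because $\hat y(t)\in H^1_0(\Omega)$ and $a>0$. $\square$

For example, the corollary covers a constant bound $a$ with $y_d\ge a$.

**Remark.** Let $p^{(i)}$ be any maximizing sequence. By (1.2), $p_1^{(i)}\to-\varepsilon(\hat y-y_d)-\mu$ in the sense of distributions. Hence $\|p_1^{(i)}\|_{L_q(N)}\to\infty$ for every $q>1$ and every open $N\subset Q$ that meets $\operatorname{supp}\mu_s$.

Moreover, $\nabla\Psi$ is Lipschitz, so $\|\nabla\Psi(p)\|^2\le C(\sup\Psi-\Psi(p))$. If $\mu_s\ne0$, a gradient method with bounded steps therefore satisfies $\sum_i(\sup\Psi-\Psi(p^{(i)}))^{1/2}=\infty$. Indeed, its iterates would otherwise converge to a solution. In particular, its values cannot converge linearly.

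**Example.** In Prop. 2.1, horizontal components cannot be replaced by components. Take $a=1$ and $y_0=\tilde x=0$. Let $\chi,\psi\in C_c^\infty(Q)$ be nonnegative, with $\chi\le1$, $\chi=1$ on $\operatorname{supp}\psi$ and $\psi(\frac12,\cdot)\ne0$. Put
$$y=\chi-\tfrac12\psi\,\big((t-\tfrac12)^+\big)^2,\qquad \mu=\psi\,\mathbf 1_{\{t<1/2\}},\qquad y_d=(Ly+\mu)/\varepsilon .$$
Then $y_d$ is continuous, and (1.3) holds with $p=(L_0y,0)$. The active set ends at $t=\frac12$, at points where $g=-\psi<0$.

## 3. APPLICATION TO ANALYTIC DATA

In this section we assume in addition that

(iv) $\partial\Omega$ is analytic, and $g$ is analytic in a neighbourhood of $\bar Q$.

This holds, for instance, for a ball and polynomials $a,y_d$. If $g\equiv0$, then $\mu_s=0$ implies $\mu=0$, so we suppose $g\not\equiv0$.

Call a zero $X\in Q$ of $g$ *ordinary of order $m$* if $g=h\phi^m$ near $X$, with $h,\phi$ analytic, $h(X)\ne0$, $\phi(X)=0$ and $\nabla_z\phi(X)\ne0$. Let $\Sigma$ be the set of ordinary zeros of odd order. Near a point of $\Sigma$ we may take $h>0$, and then $G=\{\phi<0\}$.

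The next lemma shows that contact cannot begin or end along $\Sigma$.

**Lemma 3.1.** Let $(w,\mu)$ be a regular pair in $Q$, and let $X_0\in\Sigma\cap\bar E$. Then $E=G$ in a neighbourhood of $X_0$.

**Proof.** Choose a neighbourhood $I\times B$ of $X_0$, with $B$ a box, in which $G$ is the region on one side of a graph in a spatial direction. We may assume that the sets $G_t\cap B$, $t\in I$, are connected and contain a ball $B'$, with $g\le-c<0$ on $I\times B'$. By Prop. 2.1,
$$E\cap(I\times B)=G\cap(T\times B)$$
for a nonempty open set $T\subset I$.

Suppose that $T\ne I$, and put $F=\bar T\cap I$. Since $w$ is continuous, $T=\operatorname{int}F$. So $I\setminus F$ has a component with an endpoint $t_1\in F$. As $L$ is invariant under time reversal, we may assume that this component lies to the right of $t_1$. Then $T$ accumulates at $t_1$ from the left.

Take $0\le\theta\in C_c^\infty(B')$, $\theta\ne0$, in (2.3). Then $\beta'=0$ on $F$. Off $F$ we have $Lw=g$, and $w(t,\cdot)\to0$ uniformly on $\operatorname{supp}\theta$ as $t\to t_1$. Hence $\beta''>0$ off $F$ near $t_1$. So no component of $I\setminus F$ has both endpoints close to $t_1$. Consequently $T$ contains an interval $(t_1-\rho,t_1)$.

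Choose a point of $\Sigma$ in $\{t_1\}\times B$. Move it to the origin, and rotate so that $\nabla_z\phi(0)$ points along the $z_1$-axis. Then $r^{-m}g(r^2t,rz)\to bz_1^m$ with $b>0$. Also $Lw=g(1-\mathbf 1_E)$. By Lemma 2.1 there is a tempered function $W$ such that, with $P=\{t<0,\ z_1<0\}$,
$$W=0\ \text{ in }P,\qquad L_0W=bz_1^m(1-\mathbf 1_P)\ \text{ in }\mathbb R^{n+1}.$$
The function $V=W-\frac{b\,m!}{(m+4)!}(z_1^+)^{m+4}$ vanishes in $P$ and satisfies
$$L_0V=q(z)\,\mathbf 1_{\{t>0\}},\qquad q(z)=bz_1^m\mathbf 1_{\{z_1<0\}}.$$
By (D), $V=0$ for $t<0$.

Let $\vartheta$ have its Fourier transform in $C_c^\infty(\mathbb R^n\setminus\{0\})$. The free caloric function $e^{t\Delta}\vartheta$, cut off for $t<-1$, is a Schwartz function, and $L_0$ annihilates it for $t>-1$. Testing with it gives
$$0=\int_0^\infty\langle q,e^{t\Delta}\vartheta\rangle\,dt=\langle q,(-\Delta)^{-1}\vartheta\rangle .$$
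Thus the Fourier transform of $q$ is supported at the origin, and $q$ is a polynomial. This is false. $\square$

**Proposition 3.1.** Under (iv) there is a finite set $\mathscr F\subset Y$, depending only on $\Omega,\varepsilon,a,y_d$, with the following property. For all admissible $y_0,\tilde x,\eta$, if $(\mathscr D')$ has a solution, then either the running constraint is superfluous or $\hat y\in\mathscr F$. The set $\mathscr F$ has at most $2^\kappa-1$ elements, where $\kappa<\infty$ is the number of components of $\Sigma$.

**Proof.** We use two standard facts on globally subanalytic sets [7]. They are stable under first order definitions, and each is a finite union of connected analytic manifolds.

The order of vanishing of $g$ is bounded on $\bar Q$. A point $X$ is an ordinary zero of order $m$ exactly when, for some $i$:

- $\partial_{z_i}^{m-1}g(X)=0\ne\partial^m_{z_i}g(X)$, and
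- near $X$, all $\partial^j_{z_i}g$ with $j<m$ vanish wherever $\partial_{z_i}^{m-1}g$ does.

So $\Sigma$ is globally subanalytic, and $\kappa<\infty$. The set $R$ of zeros in $Q$ that are not ordinary is also globally subanalytic, and it is relatively closed in $Q$.

Decompose $R$ into connected analytic manifolds, all of dimension at most $n$. On a piece of dimension $n$, the coordinate $t$ is constant. Otherwise part of the piece has an equation $\phi=0$ with $\nabla_z\phi\ne0$, and dividing $g$ by the highest possible power of $\phi$ produces an ordinary zero on it. By Sard's theorem, for almost every $t$ the slice $R_t$ is therefore a finite union of manifolds of dimension at most $n-2$ (empty if $n=1$). For such $t$, the set $\Omega\setminus R_t$ is connected and has full measure.

Now let $\mu_s=0$. By Lemma 3.1, $\Sigma\cap\bar E$ is open and closed in $\Sigma$, so it is a union of components of $\Sigma$. We claim that it determines $\mu$. Fix $t$ as above and a component $D$ of $G_t$.

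If $D\supset\Omega\setminus R_t$, then $D\cap E_t=\emptyset$, since $\hat y(t)\in H^1_0(\Omega)$ and $a>0$. Otherwise $D$ has a boundary point $z\in\Omega\setminus R_t$. Then $(t,z)\in\bar G\setminus G$, so it is an ordinary zero. Its order is odd, because an ordinary zero of even order lies either in $G$ or outside $\bar G$. By Lemma 3.1 and Prop. 2.1, $D\subset E_t$ if and only if $(t,z)\in\bar E$. This proves the claim. Hence there are at most $2^\kappa-1$ nonzero multipliers without a singular part.

Finally, let two optimal trajectories, possibly for different $y_0,\tilde x,\eta$, share such a multiplier. Their difference $V$ satisfies $LV=0$. It vanishes on a cylinder $I\times B'$ on which $\mu>0$, and so on $I\times\Omega$ by (D). By (2.5), its Fourier coefficients satisfy $V_j''=(\lambda_j^2+\varepsilon)V_j$ on $(0,1)$. Hence $V=0$. $\square$

**Corollary.** Under (iv), for all but finitely many initial states and for all $\tilde x,\eta$, problem $(\mathscr D')$ has a solution if and only if the running constraint is superfluous.

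**Example.** The set $\mathscr F$ can be nonempty for polynomial $a,y_d$. Let $\Omega=(-1,1)$ and $g=z^2-c^2$. Let $W$ solve $W''''+\varepsilon W=g$ with zero Cauchy data at $z=c$. If $c<1$ is close to $1$, then $W,W''>0$ on $(c,1]$. Put $w=W(|z|)$ for $|z|>c$ and $w=0$ otherwise. Define
$$a=W(1)+\tfrac18W''(1)(1-z^2)^2,\qquad y_d=(La-g)/\varepsilon,\qquad y=a-w .$$
Then $y=y''=0$ at $z=\pm1$. With $y_0=y$ and $\tilde x=y-y''/\eta$, conditions (1.3) hold for the stationary trajectory $y$ and $p=(y'''',-y'')$. The multiplier is $g^-\ne0$.

## 4. APPLICATION TO GENERIC SMOOTH DATA

We return to (i)–(iii) and let $g$ vary in the Fréchet space $C^\infty(\bar Q)$. A set is *residual* if its complement is a countable union of nowhere dense sets. The arguments belong to the tradition of Lewy's category proof of nonsolvability [12].

We need a fundamental solution $\Gamma$ of $L$. Let its Fourier transform in $z$ be $e^{-|t|\omega}/(2\omega)$, where $\omega=(|\xi|^4+\varepsilon)^{1/2}$. The operator $L$ is semi-elliptic, hence hypoelliptic [10, Sec. 11.1], so $\Gamma$ is smooth away from the origin. We use the classical Laplace transform
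$$\frac{e^{-|t|\omega}}{\omega}=\int_{|t|}^\infty e^{-s|\xi|^2}J_0\Big(\sqrt{\varepsilon(s^2-t^2)}\Big)\,ds ,$$
where $J_0$ is the Bessel function. For $|t|<\varepsilon^{-1/2}$, split the integral at $s=\varepsilon^{-1/2}$. The first part contributes to $\Gamma$ a superposition of heat kernels with bounded positive weights. The second part is bounded for $|\xi|\le1$ and has Gaussian decay in $\xi$, so it contributes a continuous function. Thus $\Gamma$ is locally integrable, lower semicontinuous and locally bounded below.

The first lemma concerns an active set that begins or ends at a fixed time.

**Lemma 4.1.** Let $r,M>0$. Let $\mathscr A$ be the set of $g\in C^\infty(\bar Q)$ for which there are a cylinder $Q_r(X_1)\subset Q$, $X_1=(t_1,z^1)$, and a function $W$ on it with
$$|W|\le M,\qquad W=0\ \text{ for }t<t_1,\qquad LW=g\,\mathbf 1_{\{t>t_1\}} .$$
Then $\mathscr A$ is closed and has empty interior. The same holds with time reversed.

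**Proof.** Closedness follows from the compactness of the set of admissible centres and the weak-$*$ compactness of the functions $W$.

Suppose that $\mathscr A$ contains all $g$ close to $g_0$ in the norm of $C^l(\bar Q)$. Then $g_k=g_0+k^{-l-1}\cos kz_1\in\mathscr A$ for large $k$. Put $s=k^2t$. For $b=b(s,z)$ we have
$$L\big(e^{ikz_1-s}b\big)=k^4e^{ikz_1-s}\Big(2\partial_s-\partial_s^2+\sum_{j=1}^4k^{-j}R_j\Big)b,$$
where the $R_j$ are differential operators in $z$ that do not depend on $k$. The operator $2\partial_s-\partial_s^2$ maps the polynomials in $s$ onto themselves.

Start from $b_0=\theta(z)\in C_c^\infty(B_r(0))$ with $\int\theta=1$. We can then choose successively $b_1,\dots,b_{l+8}$, polynomial in $s$ with coefficients in $C_c^\infty(B_r(0))$, so that
$$\zeta_k=\chi(t)\,e^{ikz_1-k^2t}\sum_jk^{-j}b_j(k^2t,z)\qquad\text{satisfies}\qquad\sup_{t\ge0}|L\zeta_k|=O(k^{-l-4}).$$
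Here $\chi\in C_c^\infty(-r^2,r^2)$ equals $1$ near $0$.

Let $X_1,W$ correspond to $g_k$, and translate $\zeta_k$ to $X_1$. Then
$$\int_{t>t_1}g_k\zeta_k=\int_{t>t_1}W\,L\zeta_k=O(k^{-l-4}).$$
Integration by parts in $z_1$ shows that $\int_{t>t_1}g_0\zeta_k=O(k^{-l-4})$. On the other hand,
$$\Big|\int_{t>t_1}\zeta_k\cos kz_1\Big|=\big(\tfrac12+o(1)\big)k^{-2}.$$
All these estimates are uniform in $X_1$. They imply $k^{-l-3}=O(k^{-l-4})$, a contradiction. $\square$

The second lemma concerns an active set with a lateral boundary.

**Lemma 4.2.** Let $I\times B\subset Q$, where $B$ is a ball. Let $B',B''\subset B$ be balls and $M>0$. Let $\mathscr B$ be the set of $g\in C^\infty(\bar Q)$ such that

- $g\le-1/M$ on $I\times B'$ and $g\ge1/M$ on $I\times B''$, and
- there is a regular pair for $g$ in $I\times B$ with $w\le M$ and $w=0$ on $I\times B'$.

Then $\mathscr B$ is closed and has empty interior.

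**Proof.** Let $g_j\to g$ with $g_j\in\mathscr B$. By Prop. 2.1, the $\mu_j$ are uniformly bounded. Along a subsequence they converge weakly-$*$, and by (A) the $w_j$ converge in $L_{1,\rm loc}$. The limit is a regular pair with the required properties, so $\mathscr B$ is closed.

Suppose that $\mathscr B$ has an interior point $g$, and fix $t_0\in I$. After adding a small constant, we may assume by Sard's theorem that $0$ is a regular value of $g(t_0,\cdot)$. The component of $\{g(t_0,\cdot)<0\}\cap B$ that contains $B'$ has a boundary point $z_0\in B$.

Choose a small neighbourhood $N_0=I_0\times B_0\subset I\times B$ of $(t_0,z_0)$, with $B_0$ a box. We arrange that the sets $\{g(t,\cdot)<0\}\cap B_0$, $t\in I_0$, are connected and contain a fixed ball $B_*$. After shrinking $I_0$, a fixed path in $B$ joins $B_*$ to $B'$ within $\{g(t,\cdot)<0\}$ for all $t\in I_0$. By Prop. 2.1, the pair $(\tilde w,\tilde\mu)$ of any $\tilde g\in\mathscr B$ with $\tilde g^-=g^-$ satisfies
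$$\tilde w=0\ \text{ on }I_0\times B_*,\qquad\tilde\mu=g^-\ \text{ in }N_0.\tag{4.1}$$

Take $X_1=(t_1,z^1)\in N_0$ with $g(X_1)>0$. Let $\chi\in C_c^\infty(N_0\cap\{g>0\})$ equal $1$ near $X_1$, and put $\Gamma_1=\Gamma(\cdot-X_1)$. The function $\psi=L((1-\chi)\Gamma_1)$ is smooth and supported in $\operatorname{supp}\chi$. For small $\lambda\ne0$ we have $\tilde g=g+\lambda\psi\in\mathscr B$ and $\tilde g^-=g^-$.

By (4.1), applied to both $g$ and $\tilde g$, the locally integrable function $V=\tilde w-w+\lambda\chi\Gamma_1$ vanishes on $I_0\times B_*$ and satisfies
$$LV=\lambda\delta_{X_1}\quad\text{in }N_0 .$$
By (D), $V$ vanishes in $N_0$ both for $t>t_1$ and for $t<t_1$. So $V=0$ almost everywhere, a contradiction. $\square$

**Proposition 4.1.** There is a residual set $\mathscr G\subset C^\infty(\bar Q)$, depending only on $\Omega$ and $\varepsilon$, with the following property. If $La-\varepsilon y_d\in\mathscr G$, then for all admissible $y_0,\tilde x,\eta$,
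$$\operatorname{supp}\mu_s=Q\cap\partial(\operatorname{supp}\mu),\tag{4.2}$$
and $(\mathscr D')$ has a solution if and only if the running constraint is superfluous.

**Proof.** Remove from $C^\infty(\bar Q)$ all the sets $\mathscr A$ (in both time directions) and $\mathscr B$ with rational parameters. Remove also the functions that vanish on some ball. The remaining set $\mathscr G$ is residual. Let $g\in\mathscr G$. We first show:

$(*)$ for a regular pair in a cylinder $I\times B\subset Q$, with $B$ a ball, either $E=\emptyset$ or $E=I\times B$.

Suppose first that $\emptyset\ne E_{t_0}\ne B$ for some $t_0$. Then $E$ contains a cylinder $I_1\times B_*$ with $t_0\in I_1$. By Prop. 2.1, $G_{t_0}\ne B$. So $g>0$ on some cylinder $I_2\times B''$ with $I_2\subset I_1$ and $B''\subset B$. On $I_2\times B_*$ we have $g\le0$ and $g\not\equiv0$, so $g<0$ on a smaller cylinder. After shrinking all these sets, we find that $g$ belongs to one of the sets $\mathscr B$. This is excluded.

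Hence $E=T\times B$ with $T$ open. If $\emptyset\ne T\ne I$, then, as in Lemma 3.1, a component of $I\setminus\bar T$ has an endpoint $t_1\in I\cap\bar T$. Say it lies to the right of $t_1$. In (2.3) we have $\beta(t_1)=\beta'(t_1)=0$ for every $\theta\in C_c^\infty(B)$. Therefore $W=w\mathbf 1_{\{t>t_1\}}$ satisfies $LW=g\mathbf 1_{\{t>t_1\}}$ near $\{t_1\}\times B$. So $g$ belongs to one of the sets $\mathscr A$, which is also excluded. This proves $(*)$.

Let $X\in Q\setminus\operatorname{supp}\mu_s$. By Lemma 1.1 and $(*)$, near $X$ either $\mu=0$ or $\mu=-g$. In the second case $X$ is interior to $\operatorname{supp}\mu$, since $g$ vanishes on no ball. This gives the inclusion $\supset$ in (4.2).

For the other inclusion, write locally $w=\Gamma*(\chi(g+\mu))+w_1$, where $\chi\ge0$ is a cutoff and $w_1$ is smooth. This representative of $w$ is lower semicontinuous. So $\mu$ vanishes near every point at which it is positive. Hence $w=0$ almost everywhere in the interior of $\operatorname{supp}\mu$, and $\mu=-g$ there. This proves (4.2).

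Finally, let $(\mathscr D')$ be solvable, so that $\mu_s=0$. By $(*)$, $E$ is open and closed in $Q$. Since $E\ne Q$, we get $E=\emptyset$ and $\mu=0$. The converse is contained in Prop. 2.2. $\square$

**Remark.** It suffices to vary one of the data. For fixed smooth $a$, the map $y_d\mapsto g$ is a homeomorphism of $C^\infty(\bar Q)$. For fixed smooth $y_d$, the map $a\mapsto g$ is continuous and affine. It is also onto, as one sees by extending the right-hand side and convolving with $\Gamma$, and so it is open. Thus Prop. 4.1 applies to a residual set of smooth desired trajectories, and also to a residual set of smooth positive bounds. In particular, this covers $y_d=0$, the case considered in [14].

## CONCLUSION

For the heat equation with a positive $C^4$ bound, the $L_2$ dual of [14] has a solution only if the multiplier is one of the explicit functions of Prop. 2.1. When the running constraint matters, this occurs for finitely many trajectories if the data are analytic, and for none if they are smooth and generic. In all other cases with an effective running constraint, every maximizing sequence is unbounded near each point of the support of the singular part. The use of maximizing sequences in [14], rather than maximizers, is therefore unavoidable. We have not treated variable coefficients or control constraints, and we give no rate for the growth of these sequences.
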